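# Sharp Worst-case Rates for Separable Estimation in Tensor Gaussian Graphical Models under Standard Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The separable estimator of Min, Mai & Zhang (2022) fits one graphical lasso to each mode of a tensor and was presented as minimax optimal. We study its worst-case Frobenius error under three main assumptions: bounded eigenvalues, a mode dimension $p_m$ at most polynomial in the effective sample size $N$, and a penalty that is a sufficiently large constant multiple of $\delta=\sqrt{\log p_m/N}$. Let $s$ bound the number of nonzero off-diagonal entries of the precision matrix. Apart from a term $\sqrt{p_m/N}$ due to the diagonal, the worst-case error has order $\delta\sqrt s$ when $s\le c\delta^{-2}$, and order $s\delta^{3/2}$ when $C\delta^{-2}\le s\le p_m/\delta$. The second rate is attained on a single false edge. Hence the estimator is not minimax optimal in general. The same rates hold for the ordinary graphical lasso.

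Our example also separates the separable approach from the cyclic one. It gives a model with one mode of dimension $n^\gamma$, $\gamma>3/2$, and average degree at most one, and with all other dimensions fixed. On the short modes, the determinant-normalized cyclic estimator has error at least of order $n^{-5/4}$ with probability bounded away from zero, whereas the separable estimator has error $O_P(n^{-(1+\gamma)/2})$.

**Keywords:** Graphical Lasso; Kronecker Covariance; Lower Bound; Phase Transition; Tensor.

## 1 Introduction

A tensor Gaussian graphical model describes an array of size $p_1\times\cdots\times p_M$ through one sparse precision matrix per mode. These matrices are usually estimated by cycling through the modes of a penalized likelihood (Leng & Tang 2012, He et al. 2014, Lyu et al. 2019). Extending the work of Zhou (2014) on matrices, Min et al. (2022) replaced the cycle by $M$ separate graphical lasso problems (Friedman et al. 2008).

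Write $N=n\prod_{j\ne m}p_j$ for the effective sample size of mode $m$, and put $\delta=\sqrt{\log p_m/N}$. For a precision matrix with $s$ nonzero off-diagonal entries, Min et al. (2022) give the error bound $\delta\sqrt{p_m+s}$, with no restriction on $s$. They conclude that the separable and cyclic estimators share the minimax rate. However, the classical proof of such bounds is local and needs $(p_m+s)\delta^2\to0$ (Rothman et al. 2008). This condition is restrictive for unbalanced tensors. In the $5\times5\times500$ experiment of Min et al. (2022), for example, $s\delta^2$ exceeds 2 on the long mode.

We determine what happens outside the local regime. Throughout, we assume bounded eigenvalues, polynomial dimension, and a penalty that is a large constant multiple of $\delta$. The off-diagonal part of the worst-case error has order $\delta\sqrt s$ while $s\delta^2$ is below a small constant. Once $s\delta^2$ exceeds a large constant, and as long as the average degree is at most $1/\delta$, its order is
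$$
s\delta^{3/2}=s\,(\log p_m/N)^{3/4}.
$$
Thus multiplying $s$ by a constant can raise this part of the error from order one to order $\delta^{-1/2}$. After that it grows linearly in $s$. The lower bound comes from a tree of blocks that collects the shrinkage bias of the whole graph and places it on one pair of conditionally independent variables.

The example also bears on the question that motivated the separable estimator, namely whether avoiding the cycle costs accuracy. A cyclic method uses its estimate of the long mode to weight the data for the short modes. We prove that this can make it worse than the separable method by a polynomial factor, even when every precision matrix is sparse and well conditioned.

Section 2 defines the estimator and states the conditions. Section 3 presents the example and the matching bounds, and Section 4 treats cyclic estimation. All proofs are in the Supplementary Materials.

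## 2 Background and Problem Set-up

### 2.1 Notation

For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $|A|$ for the determinant. Let $\|A\|_1=\sum_{i,j}|A_{ij}|$, $\|A\|_{1,\rm off}=\sum_{i\ne j}|A_{ij}|$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The mode-$m$ matricization of a tensor $X$ is $X_{(m)}$, and $p_{-m}=\prod_{j\ne m}p_j$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. Kronecker factors are identified only up to scale, so we also use the normalized loss
$$
\operatorname{err}(\Theta,\Omega)=\big\|\,\Theta/\|\Theta\|_F-\Omega/\|\Omega\|_F\,\big\|_F .
$$

### 2.2 The Model and the Separable Estimator

Let $X_1,\dots,X_n$ be independent centered tensor normal arrays with mode covariances $\Sigma_1^*,\dots,\Sigma_M^*$, where $M$ is fixed. Put $\Omega_j^*=(\Sigma_j^*)^{-1}$. Fix a mode $m$, and recall that $N=np_{-m}$ and $\delta=\sqrt{\log p_m/N}$.

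Given positive definite plug-in matrices $\widetilde\Omega_j$, $j\ne m$, with Kronecker product $Q$, define
$$
\tau=\prod_{j\ne m}\frac{\operatorname{tr}(\Sigma_j^*\widetilde\Omega_j)}{p_j},
\qquad
S=\frac1{\tau N}\sum_{i=1}^nX_{i(m)}QX_{i(m)}^\top .
$$
We study
$$
\widehat\Theta=\arg\min_{\Theta\succ0}\ \big\{\langle S,\Theta\rangle-\log|\Theta|+\lambda\|\Theta\|_{1,\rm off}\big\}. \tag{1}
$$
The separable estimator of Min et al. (2022), with their tuning parameter $\lambda_m=\tau\lambda/p_m$, is exactly $\widehat\Theta/\|\widehat\Theta\|_F$. The scalar $\tau$ only puts $\widehat\Theta$ on the scale of $\Omega_m^*$. Their plug-in is the inverse mode-$j$ sample covariance if $np_{-j}>p_j(p_j-1)/2$, and the identity otherwise. When $M=1$, (1) is the ordinary graphical lasso.

**Condition (C1).** *Eigenvalues. For a fixed $\kappa>1$, all eigenvalues of all $\Sigma_j^*$ lie in $[1/\kappa,\kappa]$.*

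**Condition (C2).** *Tuning. The parameter $\lambda$, which may depend on the data, lies in $\Lambda=[C_2\delta,C_3\delta]$. Here $C_3\ge C_2$ are constants, and $C_2$ is sufficiently large in terms of $M$ and the constants in the other conditions.*

**Condition (C3).** *Growth. We have $N\to\infty$, $p_m\to\infty$, and $p_m\le N^\gamma$ for a fixed $\gamma>0$.*

**Condition (C4).** *Plug-ins. Either (a) the plug-ins are independent of the sample and their condition numbers are bounded by a constant with probability tending to one, or (b) $p_{-m}$ is bounded and the plug-ins are arbitrary.*

Min et al. (2022) also impose $\|\Omega_j^*\|_F=1$. Together with (C1), this would force $p_j\le\kappa^2$. We therefore place that normalization in the loss.

Case (a) of (C4) covers identity plug-ins, the oracle plug-ins $\Omega_j^*$, and the sample-split rule used in their proof. Case (b) allows any reuse of the data.

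**Lemma 1.** *Under (C1), (C3) and (C4), there is a constant $C_0$ such that $\|S-\Sigma_m^*\|_{\max}\le C_0\delta$ with probability tending to one. Moreover, $\|\operatorname{diag}(S-\Sigma_m^*)\|_F=O_P(\sqrt{p_m/N})$. Both statements are uniform in $\Sigma_m^*$.*

## 3 Main Results

### 3.1 A Least Favorable Model

If $S\succeq0$ has positive diagonal, then (1) has a unique solution (Ravikumar et al. 2011). Its inverse $\widehat W$ is characterized by
$$
\widehat W_{ii}=S_{ii},\qquad |\widehat W_{ij}-S_{ij}|\le\lambda,\qquad (\widehat W_{ij}-S_{ij})\widehat\Theta_{ij}=\lambda|\widehat\Theta_{ij}|\quad(i\ne j). \tag{2}
$$
Equivalently, $\widehat W$ maximizes the determinant over a box around $S$ (Banerjee et al. 2008).

Our example arranges blocks of about $3/\lambda$ variables in a rooted tree. In each leaf block, two thirds of the precision entries are negative. The penalty then favors a small fitted variance for the sum of the variables in the block.

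The blocks are coupled so that, inside the box, the children of a node can all take their favored value only if the parent does too. At the root, two additional variables rule this out. The obstruction disappears when the constraint on the covariance of these two variables is removed. That one constraint therefore carries a constant fraction of the total cost, and its Lagrange multiplier is an entry of $\widehat\Theta$.

**Proposition 1.** *Fix $\epsilon\in(0,1/2]$ and an integer $k\ge1$. There are positive constants $c,C,\nu_0$ and $\eta<1/6$, depending only on $(\epsilon,k)$, with the following property. For $0<\nu\le\nu_0$ and $C\le K_0\le\nu^{-k/4}$, there is a covariance matrix $\Sigma$ of dimension at most $CK_0/\nu$ such that:*

1. *$\|\Sigma-I\|_2\le\epsilon$.*
2. *$\Omega=\Sigma^{-1}$ has at most $CK_0/\nu^2$ nonzero off-diagonal entries, and $\Omega_{12}=0$.*
3. *For every $S\succeq0$ with $\|S-\Sigma\|_{\max}\le\eta\nu$ and every $\lambda\in[(1-2\eta)\nu,(1-\eta)\nu]$, the solution of (1) satisfies $\widehat\Theta_{12}\ge cK_0\nu^{-1/2}$.*

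### 3.2 Theoretical Properties

Let $\mathcal F(s)$ be the class of $p_m\times p_m$ precision matrices with eigenvalues in $[1/\kappa,\kappa]$ and at most $s$ nonzero off-diagonal entries.

**Theorem 1.** *Suppose that (C1)–(C4) hold, and let $c_1>0$ be a sufficiently small constant. Uniformly over $\Omega_m^*\in\mathcal F(s)$,*
$$
\sup_{\lambda\in\Lambda}\|\widehat\Theta-\Omega_m^*\|_F=
\begin{cases}
O_P\big(\sqrt{p_m/N}+\delta\sqrt s\big), & s\le c_1\delta^{-2},\\[2pt]
O_P\big(\sqrt{p_m/N}+s\delta^{3/2}\big), & s>c_1\delta^{-2}.
\end{cases}
$$
*The same bounds hold in spectral norm with $\sqrt{p_m/N}$ replaced by $\delta$.*

**Theorem 2.** *Suppose that (C1)–(C4) hold. There are constants $c>0$ and $C_4\ge1$ with the following property. If $C_4\delta^{-2}\le s\le p_m/\delta$, then for some $\Omega_m^*\in\mathcal F(s)$, with probability tending to one,*
$$
\inf_{\lambda\in\Lambda}\ \max_{(i,j):\,[\Omega_m^*]_{ij}=0}\widehat\Theta_{ij}\ \ge\ c\,s\delta^{3/2}.
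$$

In this range, the worst-case entrywise and spectral errors therefore both have order $s\delta^{3/2}$. The lower bound holds for every fixed $\kappa>1$, and it holds even if the other Kronecker factors are known.

To state the Frobenius rates, let $R(s)$ be the supremum over $\mathcal F(s)$ of the median of $\|\widehat\Theta-\Omega_m^*\|_F$. Define $\bar R(s)$ in the same way for the normalized loss.

**Corollary 1.** *Suppose that (C1)–(C4) hold and $2\le s\le p_m(p_m-1)$.*

*(i) If $s\le c_1\delta^{-2}$, then*
$$
R(s)\asymp\sqrt{\frac{p_m+s\log p_m}{N}},\qquad \bar R(s)\asymp\sqrt{\frac{p_m+s\log p_m}{Np_m}}.
$$

*(ii) If $s\ge C_4^2\delta^{-2}$, then*
$$
\bar R(s)\asymp N^{-1/2}+\min\big\{1,\ s\delta^{3/2}/\sqrt{p_m}\big\}.
$$
*If in addition $s\le p_m/\delta$, then $R(s)\asymp\sqrt{p_m/N}+s\delta^{3/2}$.*

Part (i) improves the normalized bound in Theorem 1 of Min et al. (2022) by a factor of at least $\sqrt{p_m}$. It also shows that no further improvement is possible for this estimator. Part (ii) shows that the unnormalized bound $\delta\sqrt{p_m+s}$ in their Proposition D.2 needs an additional hypothesis when the dimension grows.

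The slower rate is a property of the estimator and not of the model. Adding a spectral constraint to (1), as in Loh & Wainwright (2017), gives error $O_P(\delta\sqrt{p_m+s})$ for all $s$. We recall the standard argument in Section A.5.

For instance, let $s=p_m\ge\delta^{-3}$, so that the average degree is at most one. The constrained estimator has normalized error $O_P(\delta)$, while $\bar R(s)\asymp1$. Under (C2), the separable estimator is then inconsistent over a class in which consistent estimation is possible.

### 3.3 Connection with existing results

The closest upper bound is that of Rothman et al. (2008), whose proof assumes $(p_m+s)\delta^2\to0$; see also Janková & van de Geer (2018). Our treatment of the diagonal adapts their use of the correlation matrix. Ravikumar et al. (2011) allow larger $s$, but they require irrepresentability and a bound on the maximum degree. Cai et al. (2016) obtain minimax rates over classes with sparse rows and bounded row sums.

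For matrix data, Sun & Khare (2025) identify gaps in earlier analyses of the penalized likelihood. They prove a rate for a local minimizer, again under a condition that implies $(p_m+s)\delta^2\to0$. Franks et al. (2021) and He & Cheng (2026) study the unpenalized estimator without sparsity.

Among negative results, Meinshausen (2008) shows that the graphical lasso can select the wrong graph. Heinävaara et al. (2016) document failures under nearly linear dependence. It is also known that entrywise thresholding can destroy positive definiteness (Guillot & Rajaratnam 2012), and our leaf blocks use a related effect. These works do not give the rate $s\delta^{3/2}$, as either an upper or a lower bound.

Our example is asymptotic, and its constants are large. Its active vertices have degree at least of order $1/\delta$, although the average degree may be small. We do not treat penalties outside (C2), and we do not determine the unnormalized rate for $s>p_m/\delta$.

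## 4 Comparison with Cyclic Estimation

Let mode $m=1$ be long, and let $p_2,\dots,p_M\ge2$ be fixed, with $M\ge2$. With $Q=\Omega_M\otimes\cdots\otimes\Omega_2$, the penalized likelihood is
$$
L=\frac1{p_1}\Big\{\frac1N\sum_{i=1}^n\big\langle X_{i(1)}QX_{i(1)}^\top,\Omega_1\big\rangle-\log|\Omega_1|+\lambda\|\Omega_1\|_{1,\rm off}\Big\}+\sum_{j\ge2}\lambda_j\|\Omega_j\|_{1,\rm off}. \tag{3}
$$
Following Sun & Khare (2025), we fix the scale by requiring $|\Omega_j|=1$ for $j\ge2$.

Start from identity matrices and update $\Omega_1$ and then $\Omega_2$. We call $(\check\Omega_1,\dots,\check\Omega_M)$ a *cyclic estimator* if it minimizes (3) in each factor separately and its objective value is at most the value after these two updates. This includes every global minimizer. It also includes the limit of the cyclic algorithm from this start whenever the algorithm converges.

**Theorem 3.** *Suppose that (C1)–(C3) hold for $m=1$ with nonrandom $\lambda$, that $N\le p_1(p_1-1)/2$, and that $\max\{p_1,C_4\delta^{-2}\}\le s\le p_1/\delta$. Take $\Omega_1^*$ from Theorem 2, and let $\Omega_j^*=I$ for $j\ge2$.*

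*(i) There is $c>0$ such that, for all large $n$ and any $\lambda_2,\dots,\lambda_M\ge0$, with probability at least $c$ every cyclic estimator satisfies*
$$
\max_{j\ge2}\operatorname{err}(\check\Omega_j,\Omega_j^*)\ge\frac{c\,s\delta^{3/2}}{p_1\sqrt n}.
$$

*(ii) On each mode $j\ge2$, the separable estimator of Min et al. (2022), with penalty of order $(np_1)^{-1/2}$ in (1) and without sample splitting, has normalized error $O_P\{(np_1)^{-1/2}\}$.*

For $s=p_1=\lfloor n^\gamma\rfloor$ with $\gamma>3/2$, the two rates are $n^{-5/4}(\log n)^{3/4}$ and $n^{-(1+\gamma)/2}$. Increasing $\gamma$ improves the separable rate but leaves the order of the cyclic lower bound unchanged.

Min et al. (2022) observed an advantage for the separable method in unbalanced simulations. Theorem 3 proves that such an advantage can be polynomial in $n$. We do not claim that the same mechanism drives their experiments.

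## References

Banerjee, O., El Ghaoui, L. & d'Aspremont, A. (2008), 'Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data', *J. Mach. Learn. Res.* **9**, 485–516.

Cai, T. T., Liu, W. & Zhou, H. H. (2016), 'Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation', *Ann. Statist.* **44**, 455–488.

Franks, C., Oliveira, R., Ramachandran, A. & Walter, M. (2021), 'Near optimal sample complexity for matrix and tensor normal models via geodesic convexity', arXiv:2110.07583.

Friedman, J., Hastie, T. & Tibshirani, R. (2008), 'Sparse inverse covariance estimation with the graphical lasso', *Biostatistics* **9**, 432–441.

Guillot, D. & Rajaratnam, B. (2012), 'Retaining positive definiteness in thresholded matrices', *Linear Algebra Appl.* **436**, 4143–4160.

He, H. & Cheng, G. (2026), 'Tensor-normal maximum likelihood estimation at the operator-norm sample threshold', arXiv:2608.10488.

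He, S., Yin, J., Li, H. & Wang, X. (2014), 'Graphical model selection and estimation for high dimensional tensor data', *J. Multivariate Anal.* **128**, 165–185.

Heinävaara, O., Leppä-aho, J., Corander, J. & Honkela, A. (2016), 'On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation', arXiv:1603.02532.

Janková, J. & van de Geer, S. (2018), 'Inference in high-dimensional graphical models', arXiv:1801.08512.

Leng, C. & Tang, C. Y. (2012), 'Sparse matrix graphical models', *J. Amer. Statist. Assoc.* **107**, 1187–1200.

Loh, P.-L. & Wainwright, M. J. (2017), 'Support recovery without incoherence: A case for nonconvex regularization', *Ann. Statist.* **45**, 2455–2482.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. & Cheng, G. (2019), 'Tensor graphical model: Non-convex optimization and statistical inference', *IEEE Trans. Pattern Anal. Mach. Intell.*

Mazumder, R. & Hastie, T. (2012), 'Exact covariance thresholding into connected components for large-scale graphical lasso', *J. Mach. Learn. Res.* **13**, 781–794.

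Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press.

Meinshausen, N. (2008), 'A note on the Lasso for Gaussian graphical model selection', *Statist. Probab. Lett.* **78**, 880–884.

Min, K., Mai, Q. & Zhang, X. (2022), 'Fast and separable estimation in high-dimensional tensor Gaussian graphical models', *J. Comput. Graph. Statist.* **31**, 294–300.

Raskutti, G., Wainwright, M. J. & Yu, B. (2010), 'Restricted eigenvalue properties for correlated Gaussian designs', *J. Mach. Learn. Res.* **11**, 2241–2259.

Ravikumar, P., Wainwright, M. J., Raskutti, G. & Yu, B. (2011), 'High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence', *Electron. J. Stat.* **5**, 935–980.

Rothman, A. J., Bickel, P. J., Levina, E. & Zhu, J. (2008), 'Sparse permutation invariant covariance estimation', *Electron. J. Stat.* **2**, 494–515.

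Sun, H. & Khare, K. (2025), 'High dimensional convergence rates for sparse precision estimators for matrix-variate data', arXiv:2507.01741.

Tikhomirov, K. & Youssef, P. (2019), 'The spectral gap of dense random regular graphs', *Ann. Probab.* **47**, 362–419.

Witten, D. M., Friedman, J. H. & Simon, N. (2011), 'New insights and faster computations for the graphical lasso', *J. Comput. Graph. Statist.* **20**, 892–900.

Zhou, S. (2014), 'Gemini: Graph estimation with matrix variate normal instances', *Ann. Statist.* **42**, 532–562.

# Supplementary Materials

## A Theoretical Analysis

We abbreviate $p_m,\Sigma_m^*,\Omega_m^*$ to $p,\Sigma,\Omega$, and we take $N$ large. By (2),
$$
\langle S,\widehat\Theta\rangle+\lambda\|\widehat\Theta\|_{1,\rm off}=\langle\widehat W,\widehat\Theta\rangle=p. \tag{A.1}
$$

### A.1 Proof of Lemma 1

Let $\Sigma_{-m}$ be the Kronecker product of the other covariances. The matrices $Y_i=X_{i(m)}\Sigma_{-m}^{-1/2}$ have independent $\mathcal N(0,\Sigma)$ columns $y_{ik}$. We have $S=n^{-1}\sum_iY_i\bar QY_i^\top$, where $\bar Q$ is $\Sigma_{-m}^{1/2}Q\Sigma_{-m}^{1/2}$ divided by its trace.

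In case (a), condition on the plug-ins and diagonalize $\bar Q$. Then $S=\sum_{l=1}^N\omega_lz_lz_l^\top$, with independent $z_l\sim\mathcal N(0,\Sigma)$, $\sum_l\omega_l=1$ and $0\le\omega_l\le C/N$. Bernstein's inequality and a union bound give the first claim. The second follows from $\operatorname{var}(S_{ii})\le C/N$ and Markov's inequality.

In case (b),
$$
S-\Sigma=\sum_{k,l}\bar Q_{kl}\Big(\frac1n\sum_iy_{ik}y_{il}^\top-1_{\{k=l\}}\Sigma\Big),\qquad|\bar Q_{kl}|\le1.
$$
The number of summands is bounded, and the same two inequalities apply to each bracket. ∎

The sample-split rule of Min et al. (2022) falls under case (a). Indeed, $np_{-j}\ge p_m\to\infty$ for $j\ne m$, so the rule uses a sample covariance only when $p_j/(np_{-j})\to0$. By (C1), the condition number of this sample covariance is within a constant factor of that of a standard Wishart matrix, which tends to one in probability.

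### A.2 Proof of Theorem 1

Work on the event $\|S-\Sigma\|_{\max}\le C_0\delta$. Put
$$
\Gamma=\operatorname{diag}\big(\sqrt{S_{ii}/\Sigma_{ii}}\big),\qquad\bar\Sigma=\Gamma\Sigma\Gamma,\qquad\bar\Omega=\bar\Sigma^{-1},\qquad\bar\kappa=2\kappa.
$$
Then $\bar\Omega$ has the same support as $\Omega$, and its eigenvalues lie in $[1/\bar\kappa,\bar\kappa]$. The matrices $\bar\Sigma$ and $S$ have the same diagonal, and $\|S-\bar\Sigma\|_{\max}\le(1+\kappa^2)C_0\delta\le\lambda$. By Lemma 1,
$$
\|\bar\Omega-\Omega\|_F\le C\|\Gamma-I\|_F=O_P(\sqrt{p/N}),\qquad\|\bar\Omega-\Omega\|_2\le C\delta.
$$
It remains to bound $\Delta=\widehat\Theta-\bar\Omega$ in Frobenius norm.

By (2), the matrix $E=\widehat W-\bar\Sigma$ has zero diagonal and satisfies $|E_{ij}|\le2\lambda$ and $E_{ij}\widehat\Theta_{ij}\ge0$. Let $x_1,\dots,x_p$ be the eigenvalues of $\bar\Sigma^{1/2}\widehat\Theta\bar\Sigma^{1/2}$. Then
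$$
\mathcal D:=-\langle E,\Delta\rangle=\sum_i(x_i-1)^2/x_i.
$$
A summand is at least $(x_i-1)^2/2$ if $x_i\le2$, and at least $(x_i-1)/2$ otherwise. Splitting the spectrum of $\bar\Sigma^{1/2}\Delta\bar\Sigma^{1/2}$ accordingly gives
$$
\Delta=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_F^2\le2\bar\kappa^2\mathcal D,\qquad\Delta_2\succeq0,\qquad\operatorname{tr}\Delta_2\le2\bar\kappa\mathcal D.
$$
Hence $\|\Delta\|_F\le C(\sqrt{\mathcal D}+\mathcal D)$. Also, every symmetric $F$ with $\|F\|_F\le2\lambda\sqrt s$ and $\|F\|_2\le1/(4\bar\kappa)$ satisfies
$$
|\langle F,\Delta\rangle|\le2\bar\kappa\lambda\sqrt{2s\mathcal D}+\mathcal D/2. \tag{A.2}
$$
Entries outside the support of $\Omega$ contribute $-E_{ij}\widehat\Theta_{ij}\le0$ to $\mathcal D$.

Suppose first that $s\delta^2\le c_1$, with $c_1$ so small that $2\lambda\sqrt s\le1/(4\bar\kappa)$. Apply (A.2) to the restriction of $E$ to the support of $\Omega$. This gives $\mathcal D\le32\bar\kappa^2s\lambda^2\le1$, so $\|\Delta\|_F\le C\lambda\sqrt s$.

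Otherwise, let $d_i$ be the degree of vertex $i$, and put $d_0=1/(8\bar\kappa\lambda)$. Let $F$ be the restriction of $E$ to the edges whose endpoints both have degree at most $d_0$. Its absolute row sums are at most $1/(4\bar\kappa)$, so (A.2) applies.

On every remaining edge, $-E_{ij}\Delta_{ij}\le2\lambda|\bar\Omega_{ij}|$. Each row of $\bar\Omega$ has Euclidean norm at most $\bar\kappa$. These edges therefore contribute at most
$$
4\lambda\bar\kappa\sum_{i:\,d_i>d_0}\sqrt{d_i}\le4\lambda\bar\kappa s/\sqrt{d_0}\le Cs\lambda^{3/2}.
$$
It follows that $\mathcal D\le Cs\lambda^{3/2}$. Since $s\delta^2>c_1$ implies $s\lambda^{3/2}\ge1$ for large $N$, we obtain $\|\Delta\|_F\le Cs\lambda^{3/2}$. ∎

### A.3 Proof of Proposition 1

In this section, constants depend only on $(\epsilon,k)$, the number $\nu$ is sufficiently small, and $p$ is the dimension of the matrix being constructed.

**Parameters.** Fix a prime $q\ge36/\epsilon^2$. Let $r\ge3$ be the largest integer for which $b=3(q^r-1)/(q-1)$ satisfies $b^k\le K_0$. It exists because $K_0\ge C$. With $K=b^k$, we have
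$$
K_0/(q+1)^k\le K\le K_0,\qquad b\le\nu^{-1/4}.
$$
Since $q^{3r}\le q^3\nu^{-3/4}$, there is a multiple $D$ of $q^{3r}$ such that
$$
t:=1-\nu D\in[1/(2q),\,1/q].
$$
Define
$$
d=3D,\qquad w=2D/q,\qquad g=1+\nu w,\qquad\mu=\sqrt{tg/(dw)},\qquad\beta=(\nu+\mu)\,q/(q-1).
$$
These satisfy $1\le\nu d\le3$, $\nu w\le2/q$ and $wg\le d$. Moreover, $\mu^2\le g/(6D^2)$, so $\mu\le\nu$.

Take a complete $b$-ary tree of depth $k$ with root $o$. It has $K$ leaves and at most $2K$ nodes. Each node $a$ receives its own block $V_a$ of $d$ coordinates, with indicator vector $\mathbf 1_a$ and unit vector $u_a=\mathbf 1_a/\sqrt d$. Two further coordinates are labeled 1 and 2. Thus $p\le3Kd$. Vectors and matrices defined on a block are extended by zero.

**Leaves.** We use the following result of Tikhomirov & Youssef (2019). If $\sqrt d\le h\le d/2$, then with probability at least $1-1/d$, all nontrivial eigenvalues of a uniformly random $h$-regular graph on $d$ vertices have absolute value at most $C\sqrt h$.

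Take such a graph with $h=D-1$, and let $H$ be its adjacency matrix plus the identity. With $J$ the all-ones matrix, $\|H-J/3\|_2\le C_*\sqrt d$ for an absolute constant $C_*$. On each leaf block put
$$
A_a=\alpha d^{-1/2}(3H-J),\qquad Z_a=2H-J,\qquad\alpha=\epsilon/(6C_*).
$$
Then $A_au_a=0$, $\|A_a\|_2\le\epsilon/2$ and $Z_a=\operatorname{sign}(A_a)$. Every entry of $A_a$ has absolute value $\alpha/\sqrt d$ or $2\alpha/\sqrt d$.

**Internal nodes.** Divide $V_a$ into three groups of size $D$, indexed modulo 3. Let $Z_a$ have entries $+1$ within groups and $-1$ between groups. For both kinds of node,
$$
Z_au_a=-Du_a. \tag{A.3}
$$

Label the coordinates by triples $(x_1,x_2,x_3)\in(\mathbb F_q^r)^3$, using every label equally often in each group. Index the $b$ children of $a$ by pairs $v=(j,\xi)$, where $j\in\{1,2,3\}$ and $\xi\in\mathbb F_q^r\setminus\{0\}$ is taken up to scalar multiples. Define three vectors on the parent block $V_a$:

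- $f_v$ equals $1$ on group $j$, $-1$ on group $j+1$, and $0$ on the third group.
- $\chi_v$ equals $f_v$ where $\xi\cdot x_j=0$, and equals $0$ elsewhere.
- $h_v=\chi_v-f_v/q$.

They have the following properties.

(P1) The support of $\chi_v$ has size $w$, and $[Z_a]_{il}=\chi_{v,i}\chi_{v,l}$ for $i,l$ in this support. Also $\chi_v\perp u_a$ and $Z_a\chi_v=wf_v$. These identities follow by counting.

(P2) The vectors $h_v$ are orthogonal to each other and to $u_a$, and $\|h_v\|_2^2\le w$. Indeed, within each group, two nonproportional linear forms in the label are independent and uniform on $\mathbb F_q$.

(P3) Any $i,l\in V_a$ lie together in the support of $\chi_v$ for at least $b/(6q^2)$ children $v$. To see this, choose $j$ so that groups $j$ and $j+1$ contain both coordinates. Their labels impose at most two linear equations on $\xi$. This leaves at least $(q^{r-2}-1)/(q-1)\ge b/(6q^2)$ choices.

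**The covariance.** With $e=e_1+e_2$, set
$$
\begin{aligned}
\Sigma=I&+\sum_{a\text{ leaf}}\{(I+A_a)^{-1}-I\}+\beta\sum_{v\ne o}(\mathbf 1_vh_v^\top+h_v\mathbf 1_v^\top)\\
&+\big\{\sqrt t\,(eu_o^\top+u_oe^\top)+t\,(e_1e_2^\top+e_2e_1^\top)\big\}.
\end{aligned}
$$
By (P2), the perturbations of $I$ act on mutually orthogonal subspaces. These are the complement of $u_a$ in each leaf block, the planes $\operatorname{span}(u_v,h_v)$, and $\operatorname{span}(u_o,e_1,e_2)$. The corresponding norms are at most $\epsilon$, $\beta\sqrt{dw}\le6/\sqrt q$ and $2\sqrt t$. This proves part 1. Note also that the diagonal blocks satisfy $\Sigma_{aa}u_a=u_a$ for every node, and $\Sigma_{aa}=I$ for internal nodes.

Inverting on each subspace gives
$$
\Omega=\Omega_0+\sum_{a\text{ leaf}}A_a,\qquad\|\Omega_0\|_1\le11Kd. \tag{A.4}
$$
Indeed, $\Omega_0-I$ is a sum of at most $2K$ matrices, each of Frobenius norm at most 2 and supported on at most $2d$ coordinates. In particular, $\Omega$ has at most $9Kd^2$ nonzero off-diagonal entries. In the basis $(u_o,e_1,e_2)$, the cofactor that determines $\Omega_{12}$ is $\pm(t-\sqrt t\sqrt t)=0$. This proves part 2.

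Part 3 rests on two lemmas. For $W$ with $\|W-\Sigma\|_{\max}\le\nu$, define the slack of node $a$ by
$$
\ell_a=\frac1d\sum_{i,l\in V_a}\big\{\nu-[Z_a]_{il}(W-\Sigma)_{il}\big\}=\frac1d\|W_{aa}-\Sigma_{aa}-\nu Z_a\|_1. \tag{A.5}
$$
Every term in braces is nonnegative.

**Lemma A.1.** *If $W\succeq0$ and $\|W-\Sigma\|_{\max}\le\nu$, then the average of $\ell_a$ over the leaves is at least $\ell_*=(4q)^{-1}(12q^3)^{-k}$.*

*Proof.* By (A.3) and (A.5), $u_a^\top Wu_a\le t+\ell_a$ for every node. At the root, the Cauchy–Schwarz inequality gives
$$
t+\ell_o\ge\frac{(e^\top Wu_o)^2}{e^\top We}\ge\frac{(2\sqrt t-2\nu\sqrt d)^2}{2+2t+4\nu}\ge\frac{3t}2,
$$
because $\nu\sqrt d\le\sqrt{3\nu}$ is small. Thus $\ell_o\ge1/(4q)$.

Now let $v$ be a child of $a$. Let $\sigma_v$ be the sum of the terms in braces in (A.5) over $i,l$ in the support of $\chi_v$. By (P1),
$$
\chi_v^\top W\chi_v=w+\nu w^2-\sigma_v=wg-\sigma_v.
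$$
Also,
$$
\mathbf 1_v^\top W\chi_v\ge\beta dw(1-1/q)-\nu dw=\mu dw.
$$
Apply the Cauchy–Schwarz inequality to $u_v$ and $\chi_v$:
$$
twg=\mu^2dw^2\le(t+\ell_v)(wg-\sigma_v).
$$
Hence $\sigma_v\le wg\ell_v/t\le2qd\,\ell_v$. Summing over the children and using (P3),
$$
\frac b{6q^2}\,d\,\ell_a\le\sum_v\sigma_v\le2qd\sum_v\ell_v.
$$
The average slack of the children is therefore at least $\ell_a/(12q^3)$. Iterating over the $k$ levels proves the lemma. ∎

The second lemma shows that all slack can be removed by violating the constraint on one pair of coordinates.

**Lemma A.2.** *There is $W^\circ\succeq0$ such that $E^\circ=W^\circ-\Sigma$ satisfies:*

- *$E^\circ_{aa}=\nu Z_a$ for every node $a$;*
- *$E^\circ_{12}=E^\circ_{21}=1-t$, and every other entry has absolute value at most $\nu$;*
- *$\|E^\circ\|_F^2\le CKb$.*

*Proof.* Let $G_a=\Sigma_{aa}+\nu Z_a$. By (A.3), $G_au_a=tu_a$. On the complement of $u_a$, we have $Z_a\succeq0$ at an internal node, while at a leaf $\nu Z_a$ has norm at most $2C_*\nu\sqrt d\le1/2$. Thus $G_a-tu_au_a^\top\succeq0$.

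Take independent $y_a\sim\mathcal N(0,G_a-tu_au_a^\top)$ and $\zeta_o\sim\mathcal N(0,1)$. For a child $v$ of $a$, put $\zeta_v=\chi_v^\top y_a/\sqrt{wg}$. By (P1), $\zeta_v$ has variance one. Let $W^\circ$ be the covariance of the random vector whose block $a$ is
$$
y_a+\sqrt t\,\zeta_au_a
$$
and whose coordinates 1 and 2 both equal $\zeta_o$.

The diagonal blocks of $W^\circ$ are $G_a$. Its first two rows agree with those of $\Sigma$, except that $W^\circ_{12}=W^\circ_{21}=1$. For a child $v$ of $a$, (P1) gives
$$
W^\circ_{va}=\frac\mu g\,\mathbf 1_v(\chi_v+\nu wf_v)^\top,\qquad\Sigma_{va}=\beta\,\mathbf 1_v(\chi_v-f_v/q)^\top.
$$
In a column $i$ in the support of $\chi_v$, the entries are $\mu\chi_{v,i}$ and $(\nu+\mu)\chi_{v,i}$, which differ by $\nu$. In any other column they differ by at most
$$
\mu\nu w+\beta/q\le2\nu/q+2\nu/(q-1)\le\nu.
$$

Between siblings, $\Sigma$ vanishes and the entries of $W^\circ$ are at most $t/d\le\nu$ in absolute value. All other blocks vanish in both matrices. So $E^\circ$ has at most $2K(b+3)$ nonzero blocks, each of squared Frobenius norm at most $(\nu d)^2\le9$. ∎

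**Proof of part 3.** Put $\eta=\ell_*/36$. Let $B=\nu\|A_a\|_1$, which is the same for all leaves and is at most $6\alpha\sqrt d$.

By (2), $\|\widehat W-\Sigma\|_{\max}\le\lambda+\eta\nu\le\nu$. For a leaf $a$, the slack of $\widehat W$ satisfies $\langle A_a,\widehat W-\Sigma\rangle\le B-\alpha\sqrt d\,\ell_a$. Concavity of the log-determinant, (A.4) and Lemma A.1 give
$$
\log|\widehat W|-\log|\Sigma|\le\langle\Omega,\widehat W-\Sigma\rangle\le KB-\alpha\ell_*K\sqrt d+CK. \tag{A.6}
$$

Next let $E'=(1-3\eta)E^\circ-\nu I$ and $W'=\Sigma+E'$. Then $W'\succeq3\eta\Sigma-\nu I\succeq\eta I$. Taylor's formula along the segment from $\Sigma$ to $W'$ yields
$$
\log|W'|-\log|\Sigma|\ge\langle\Omega,E'\rangle-\frac{\|E'\|_F^2}{2\eta^2}\ge(1-3\eta)KB-CKb. \tag{A.7}
$$
The last step uses (A.4), Lemma A.2, $\Omega_{12}=0$ and $\nu\operatorname{tr}\Omega\le CK$.

Put $\theta=(1-3\eta)(1-t)\in(0,1)$, and consider $W'-\theta(e_1e_2^\top+e_2e_1^\top)$. Its diagonal entries are at most those of $S$. Its off-diagonal entries are within $(1-2\eta)\nu\le\lambda$ of those of $S$. By (A.1),
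$$
\langle W',\widehat\Theta\rangle\le p+2\theta\widehat\Theta_{12}.
$$
Apply $x-1\ge\log x$ to the eigenvalues of $W'\widehat\Theta$, and then use (A.6) and (A.7):
$$
2\theta\widehat\Theta_{12}\ge\log|W'|-\log|\widehat W|\ge\alpha(\ell_*-18\eta)K\sqrt d-CKb.
$$
Here $\ell_*-18\eta=\ell_*/2$, $\sqrt d\ge\nu^{-1/2}$ and $b\le\nu^{-1/4}$. For small $\nu$, it follows that $\widehat\Theta_{12}\ge cK_0\nu^{-1/2}$. ∎

### A.4 Proof of Theorem 2

Apply Proposition 1 with $\epsilon=\min\{1/2,1-1/\kappa\}$ and $k=\lceil12\gamma\rceil$. We may assume $C_2\ge\max\{1,C_0/\eta\}$. Cover $\Lambda$ by a bounded number of intervals $[(1-2\eta)\nu_l,(1-\eta)\nu_l]$ with $C_2\delta\le\nu_l\le2C_3\delta$.

Let $K_0=c's\delta^2$ for a small constant $c'$. Then $K_0\le p\le N^\gamma\le\nu_l^{-k/4}$, since $\nu_l\le N^{-1/3}$ for large $N$. The lower bound on $K_0$ required by the proposition holds if $C_4$ is large.

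Form the direct sum of the matrices given by the proposition for the values $\nu_l$. For small $c'$, its dimension is at most $s\delta\le p$, and its inverse has at most $s$ nonzero off-diagonal entries. Pad it with an identity block to obtain $\Sigma$.

On the event $\|S-\Sigma\|_{\max}\le C_0\delta$, the entries of $S$ between different summands are at most $\lambda$ in absolute value. The direct sum of the blockwise solutions therefore satisfies (2), so it equals $\widehat\Theta$. This is the screening rule of Witten et al. (2011) and Mazumder & Hastie (2012).

Every $\lambda\in\Lambda$ lies in one of the intervals, and $C_0\delta\le\eta\nu_l$. The corresponding summand has a false edge of size at least $cK_0\nu_l^{-1/2}\ge cs\delta^{3/2}$. ∎

### A.5 Proof of Corollary 1

The upper bounds follow from Theorem 1 and the inequalities
$$
\operatorname{err}(\widehat\Theta,\Omega)\le2\min\big\{1,\|\widehat\Theta-\Omega\|_F/\|\Omega\|_F\big\},\qquad\|\Omega\|_F\ge\sqrt p/\kappa.
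$$
We prove the lower bounds one term at a time.

*The diagonal term.* Take $\Omega=I$. With probability tending to one, $\widehat\Theta=\operatorname{diag}(1/S_{ii})$.

In case (a) of (C4), the variables $\sqrt N(S_{ii}-1)$ are conditionally i.i.d., with variance at least 2 and bounded fourth moments. In case (b), $\sqrt n(S_{ii}-1)=\langle\bar Q,\Xi_i\rangle$ for i.i.d. centered and scaled Wishart matrices $\Xi_i$ of bounded size. They satisfy $\operatorname{var}\langle F,\Xi_i\rangle=2\|F\|_F^2$ for symmetric $F$, their empirical covariance is consistent, and $\|\bar Q\|_F^2\ge1/p_{-m}$.

In both cases, the empirical variance of $S_{11},\dots,S_{pp}$ is at least $c/N$ with probability tending to one. Hence $\min_x\|\widehat\Theta-xI\|_F\ge c\sqrt{p/N}$. This gives $R(s)\ge c\sqrt{p/N}$ and $\bar R(s)\ge cN^{-1/2}$.

*The term $\delta\sqrt s$.* Let $h$ be the largest integer with $h(h-1)\le s$, so that $h(h-1)\ge s/3$. Let $\Sigma$ have unit diagonal, off-diagonal entries $\delta$ among the first $h$ coordinates, and zeros elsewhere. For small $c_1$, its inverse lies in $\mathcal F(s)$ and has $h(h-1)$ off-diagonal entries of absolute value at least $\delta/2$.

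Since we may assume $C_2\ge C_0+1$, the estimate is diagonal with probability tending to one. The two losses are then at least $c\delta\sqrt s$ and $c\delta\sqrt{s/p}$.

*The term $s\delta^{3/2}$.* For $s\le p/\delta$, use Theorem 2. Theorem 1 gives $\|\widehat\Theta\|_F=O_P(\sqrt p+s\delta^{3/2})$. With probability at least $3/4$, the false edge therefore has normalized size at least $c\min\{1,s\delta^{3/2}/\sqrt p\}$.

For $s>p/\delta$, note that $p\ge\sqrt s\ge C_4/\delta$. The same argument applies with $p/\delta$ in place of $s$ and gives $\bar R(s)\ge c$. ∎

*The constrained benchmark.* Let $\Omega+\Delta$ minimize (1) subject to $\Theta\preceq\kappa'I$, where $\kappa\le\kappa'\le C$. On this set, $-\log|\Theta|$ is strongly convex with modulus $\kappa'^{-2}$. When $\|S-\Sigma\|_{\max}\le\lambda$, comparing objective values gives
$$
\frac{\|\Delta\|_F^2}{2\kappa'^2}\le2\lambda\sum_{(i,j):\,\Omega_{ij}\ne0}|\Delta_{ij}|\le2\lambda\sqrt{p+s}\,\|\Delta\|_F.
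$$
Thus $\|\Delta\|_F\le C\delta\sqrt{p+s}$. By (C1), $\tau$ is within a constant factor of the known quantity $\operatorname{tr}(Q)/p_{-m}$. The normalized version of this estimator can therefore be computed without knowing $\tau$.

### A.6 Proof of Theorem 3

Define $T(\Theta)=(Np)^{-1}\sum_iX_{i(1)}^\top\Theta X_{i(1)}$. The data term of (3) is $\langle T(\Omega_1),Q\rangle$. By (A.1), it is at most one whenever $\Omega_1$ is optimal for $Q$.

The first update produces the solution $\widehat\Theta$ of (1) with identity plug-ins. Call the resulting objective value $L_0$. Let $P$ act as $\operatorname{diag}(1,-1,0,\dots,0)$ on mode 2 and as the identity on modes $3,\dots,M$. Put $\psi=\langle T(\widehat\Theta),P\rangle$, so that $|\psi|\le\operatorname{tr}T(\widehat\Theta)\le1$.

**Step 1: the cyclic error is at least $c|\psi|$.** The choice $Q=\exp(-\psi P/2)$ is feasible in the second update and incurs no penalty. It satisfies $Q\preceq I-\psi P/2+\psi^2I/4$. Hence the objective value $\check L$ of any cyclic estimator obeys
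$$
L_0-\check L\ge\psi^2/4. \tag{A.8}
$$

Let $h=\max_{j\ge2}\|\check\Omega_j-I\|_F$, and suppose that $h\le1/2$. Then $\operatorname{tr}T(\check\Omega_1)\le2^M$. Let $T_j\succeq0$ be the gradient of the data term with respect to $\Omega_j$ at the cyclic estimator, so that $\operatorname{tr}T_j\le C$. Since $L_0\le L(\check\Omega_1,I,\dots,I)$, expanding the Kronecker product gives
$$
L_0-\check L\le\sum_{j\ge2}\big\{\langle T_j,I-\check\Omega_j\rangle-\lambda_j\|\check\Omega_j\|_{1,\rm off}\big\}+Ch^2.
$$

The Lagrange condition for mode $j$ is $T_j+\lambda_jU_j=\omega_j\check\Omega_j^{-1}$. Here $U_j$ has zero diagonal and $\langle U_j,\check\Omega_j\rangle=\|\check\Omega_j\|_{1,\rm off}$. Taking traces shows that $0\le\omega_j\le C$. Because $|\check\Omega_j|=1$, the $j$th summand equals
$$
\omega_j\big\{\operatorname{tr}\check\Omega_j^{-1}-p_j+\log|\check\Omega_j|\big\}\le Ch^2.
$$
With (A.8), this gives $\min\{1,h\}\ge c|\psi|$. That inequality is trivial when $h>1/2$.

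Finally, the map $A\mapsto A/|A|^{1/p_j}$ is Lipschitz near $I/\sqrt{p_j}$. Therefore $\max_{j\ge2}\operatorname{err}(\check\Omega_j,I)\ge c\min\{1,h\}\ge c|\psi|$.

**Step 2: the weighted Gram matrix has a large eigenvalue.** The $p\times N$ matrix $Y=(X_{1(1)},\dots,X_{n(1)})$ has independent $\mathcal N(0,\Sigma)$ columns, and $S=YY^\top/N$. Put $\Psi=Y^\top\widehat\Theta Y/(Np)$, so that $\operatorname{tr}\Psi\le1$.

By Theorem 2 and positive definiteness, with probability tending to one some index $i$ has $\widehat\Theta_{ii}\ge cs\delta^{3/2}\ge1$. Let $z=\widehat\Theta e_i/\widehat\Theta_{ii}$, so that $\|z\|_2\ge z_i=1$. By (2),
$$
(Sz)_i+\lambda(\|z\|_1-1)=(\widehat Wz)_i=1/\widehat\Theta_{ii}\le1.
$$
On the event of Lemma 1, $(Sz)_i\ge-\kappa\|z\|_2-\lambda\|z\|_1/2$. Thus $\lambda\|z\|_1\le6\kappa\|z\|_2$.

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cN}$,
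$$
\sqrt{x^\top Sx}\ge\tfrac14\|\Sigma^{1/2}x\|_2-9\max_l\Sigma_{ll}^{1/2}\,\delta\,\|x\|_1\quad\text{for all }x.
$$
For $C_2\ge432\kappa^2$, this gives $z^\top Sz\ge1/(64\kappa)$. Since $\widehat\Theta\succeq\widehat\Theta_{ii}zz^\top$, we get $\|\Psi\|_2\ge cs\delta^{3/2}/p$.

Let $\Psi_0=\Psi-(\operatorname{tr}\Psi/N)I$. Because $s\ge p$ and $N\delta^{3/2}\to\infty$, with probability tending to one,
$$
\|\Psi_0\|_F\ge\|\Psi\|_2-1/N\ge cs\delta^{3/2}/p. \tag{A.9}
$$

**Step 3: anti-concentration.** The matrix $\widetilde P=I_n\otimes P$ is traceless, with $\|\widetilde P\|_2=1$ and $\|\widetilde P\|_F^2=2N/p_2$. We have $\psi=\langle\Psi_0,\widetilde P\rangle$.

The estimate $\widehat\Theta$ depends on $Y$ only through $YY^\top$. Hence $\psi$ has the same law as $\psi'=\langle O^\top\Psi_0O,\widetilde P\rangle$, where $O$ is an independent Haar element of $SO(N)$. This group acts irreducibly on the traceless symmetric matrices. Conditionally on $\Psi_0$, the variable $\psi'$ therefore has mean zero and second moment
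$$
\frac{2\|\Psi_0\|_F^2\|\widetilde P\|_F^2}{(N-1)(N+2)}\ge\frac{c\|\Psi_0\|_F^2}N.
$$

A function on $SO(N)$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$ (Meckes 2019, Chapter 5). As a function of $O$, $\psi'$ is $2\|\Psi_0\|_F$-Lipschitz. Its conditional fourth moment is thus at most $C\|\Psi_0\|_F^4/N^2$.

The Paley–Zygmund inequality and (A.9) now give $|\psi|\ge cs\delta^{3/2}/(p\sqrt N)$ with probability at least $c$. Since $N\asymp n$, Step 1 proves (i).

**Step 4: the separable estimator.** Because $N\le p(p-1)/2$, the plug-in for mode 1 is the identity. The estimates of the short modes then depend on the data only through the fixed-size matrix
$$
\frac1{np}\sum_iX_{i(1)}^\top X_{i(1)}.
$$
Its mean is $(\operatorname{tr}\Sigma/p)I$, and each entry has variance at most $2\kappa^2/(np)$. The remaining plug-ins and the matrix $S$ for mode $j\ge2$ are smooth functions of it near its mean. Thus $S=I+O_P\{(np)^{-1/2}\}$ for that mode. By (2), the same holds for the fitted covariance, and hence for its inverse. This proves (ii). ∎
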